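# Detection limits for functional dependence between random vectors under heavy contamination

Claude

*Autonomous unpublished manuscript*

**A functional relationship between two random vectors may hold for only a small fraction of a sample of size $n$, the remaining observations being independent noise. We study the smallest detectable fraction for an unknown Lipschitz map from $[0,1]^P$ to $[0,1]^Q$, $P\ge2$. The noise and the predictor have unknown bounded densities, as does the response when $P\ge Q$. The minimax detection boundary has order $n^{-1/2}$ for $P>Q$, order $(n\log n\log\log n)^{-1/2}$ for $P=Q=2$, and order $n^{-1/2}(\log n)^{-P/4}$ for $P=Q\ge3$. For $3\le P<Q$, it has order $\{n(\log n/\log\log n)^{P/2}\}^{-Q/(P+Q)}$. For $2=P<Q$, we determine it up to a power of $\log\log n$. When $P=Q$ and the relationship carries vanishing truncated Gaussian noise, $\log n$ is replaced by the smaller of $\log n$ and the mutual information of the relationship.**

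mutual information | test for independence | contamination | minimax detection | Lipschitz map

Measures of dependence such as mutual information (MI) are meant to find relationships whose form is not known in advance (1, 2). Zeng, Xia, and Tong (3) proposed a jackknife estimator of MI, called JMI, which equalizes the joint and marginal bandwidths and then maximizes over their common value. They showed that its objective function diverges logarithmically under functional dependence between vectors. In their simulations, its clearest advantage as a test arose when a relationship was contaminated by pure noise, a type of model also studied in ref. 4. This raises a basic question: how much contamination can any method tolerate? The MI of the contaminated data gives no answer, because it is infinite for any positive fraction of an exact relationship between continuous variables.

Three groups of results bear on this question. The first gives optimal independence tests against smooth densities (5, 6) or sparse Gaussian mixtures (7). These alternatives exclude an unknown singular relationship.

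The second is the "connect-the-dots" theory (8, 9). Among $n$ uniform points, the largest number on one Lipschitz graph has order $n^{P/(P+Q)}$, so a large multiple of that many planted points can be detected by counting. For planar curves with Hölder exponent in $(1,2]$, ref. 9 attains the corresponding order by searching for runs of thin strips.

The third concerns a path hidden in a Gaussian lattice (10, 11). There, priors that fluctuate at many scales and statistics of high degree give logarithmic bounds. We know of no earlier matching bounds for Lipschitz maps with a multivariate argument.

In this paper, we obtain matching orders for all $P\ge2$ and $Q\ge1$, except for an iterated logarithmic gap when $2=P<Q$. In every case, a relationship can be detected from far fewer points than uniform noise places on some Lipschitz graph by chance. Our proofs borrow several ideas: the approximate flatness of Lipschitz maps at most scales (12), recursions from hierarchical pinning and percolation (13, 14), local nondeterminism of Gaussian fields (15), and the truncated second moment method (16).

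> **Significance**
>
> An association may be present in only a few records of a large data set. For Lipschitz relationships with a multivariate predictor and bounded densities, we find how many such records are needed for detection, with a small gap in one family of dimensions. For two vectors of equal dimension with small additive noise, the order of the answer is determined by the sample size and the mutual information of the relationship.

## Contaminated Functional Dependence

Let $\mathbf X\in[0,1]^P$ and $\mathbf Y\in[0,1]^Q$, with $P\ge2$. Fix $\kappa>1$ and let $\sigma\ge0$. A *background* is a product law $F_X\otimes F_Y$ whose factors have densities at most $\kappa$. A *signal* is a law $S$ under which

1. $|\mathbf Y-f(\mathbf X)|\le\sigma$ for some $\kappa$-Lipschitz map $f:[0,1]^P\to[0,1]^Q$;
2. $\mathbf X$ has a density at most $\kappa$;
3. if $P\ge Q$, then $\mathbf Y$ has a density at most $\kappa$.

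The last condition excludes degenerate maps such as constants. We observe $n$ independent draws from

$$(1-\varepsilon)F_X\otimes F_Y+\varepsilon S, \tag{1}$$

with the background and the signal unknown. For a possibly randomized test, add its largest type I error over $\varepsilon=0$ to its largest type II error over $\varepsilon\ge\varepsilon_n$. Let $\mathcal R_n(\varepsilon_n)$ be the infimum of this sum over tests.

We call $\varepsilon_n^*$ a *detection boundary* if

$$\mathcal R_n(c\varepsilon_n^*)\to1\quad\text{and}\quad\mathcal R_n(C\varepsilon_n^*)\to0$$

for some $c,C>0$. Throughout, such constants depend only on $P,Q,\kappa$ and may change from line to line. Define

$$G_P(J)=\begin{cases}J\log J,&P=2,\\ J^{P/2},&P\ge3.\end{cases}$$

## Detection Boundaries

**Exact Relationships.** The answer depends on how the two dimensions compare.

**Theorem 1.** *Let $P\ge2$ and $\sigma=0$ in model 1.*

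*a) If $P>Q$, then $\mathcal R_n(\varepsilon_n)\to0$ when $\sqrt n\,\varepsilon_n\to\infty$, and $\mathcal R_n(\varepsilon_n)\to1$ when $\sqrt n\,\varepsilon_n\to0$.*

*b) If $P=Q$, a detection boundary is*
$$\varepsilon_n^*=\{nG_P(\log n)\}^{-1/2}.$$

*c) If $3\le P<Q$, a detection boundary is*
$$\varepsilon_n^*=\left\{n\left(\frac{\log n}{\log\log n}\right)^{P/2}\right\}^{-Q/(P+Q)}.$$

*d) If $2=P<Q$, the risk tends to $0$ at $C(n\log n/\log\log n)^{-Q/(Q+2)}$ and to $1$ at $c(n\log n\log\log n)^{-Q/(Q+2)}$.*

*The impossibility statements hold even if the background is known to be uniform.*

The logarithms have an informal explanation. A Lipschitz map has a bounded budget of squared slope changes to spend across scales. Among $J$ scales, it therefore has one at which its relative distance from an affine map is $O(J^{-1/2})$. At $t$ scales below that one, its slope has moved by $O(\sqrt{t/J})$. For $P=Q$, the contributions of these scales add up to $\sum_{t\le J}(t/J)^{-P/2}\asymp G_P(J)$.

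For $P<Q$, rare tight clusters provide the evidence. A cluster needs about $\log J$ points to pay for its unknown slope, and such clusters occur at only about $J/\log J$ scales.

**Noisy Relationships and MI.** Noise limits the number of useful scales.

**Theorem 2.** *Let $P=Q=d\ge2$, $\sigma=\sigma_n\to0$, and $J=\log\min(n,1/\sigma)$. Then $\{nG_d(J)\}^{-1/2}$ is a detection boundary. This remains true if the signals are restricted to the form $\mathbf Y=f(\mathbf X)+\sigma\xi$, where $\xi$ is independent of $\mathbf X$ and is standard normal conditioned on $|\xi|\le1$.*

For these additive signals, the differential entropy of $\mathbf Y$ lies in $[-\log\kappa,0]$. Hence $MI(S)=d\log(1/\sigma)+O(1)$, and the boundary has order

$$\big\{n\,G_d\big(\min\{MI(S),\log n\}\big)\big\}^{-1/2}.$$

## Tests for Independence

For $P>Q$, a fixed contingency table suffices. For $P<Q$, we search for a short thin ribbon containing unusually many points. Both tests are given in *SI Appendix, section C*.

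For $P=Q=d$, our test shares three features with JMI. It uses the same bins for joint and marginal frequencies, estimates the margins from other observations, and maximizes over resolution.

Put $T=\lfloor J/(100d)\rfloor$. For $j=10T+1,\dots,11T$, let $R=4^j$ and $N=4^TR$, and cut each axis into $N$ equal bins. The first half of the sample gives marginal frequencies $\hat F_X,\hat F_Y$. From the second half, take a Poisson number of observations with mean $\nu=n/3$, accepting independence if too few are available. For a table cell $B=I\times V$, let $O_B$ be its count and put $\hat m_B=\nu\hat F_X(I)\hat F_Y(V)$. Define

$$s_t=2^{\lfloor\log_4(t+1)\rfloor},\qquad h_t=\frac{s_t}{4^tRs_T},\qquad p_t=\Big(\frac{h_t}{h_{t-1}}\Big)^d,$$

$$w_t=s_t^{-d},\qquad \Omega=\sum_{t=1}^Tw_t,\qquad \lambda=\frac{N^d}{2\kappa}\sqrt{\frac{w_T}{\nu\Omega}}.$$

A *shear* is a map $g:[0,1]^d\to\mathbb Z^d/N$ that is constant on grid cubes of side $1/N$. For $0\le t\le T$, its *level-$t$ cells* are the sets

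$$\{(x,y):x\in I,\ y-g(x)\in V\},$$

where $I$ and $V$ are grid cubes of sides $4^{-t}/R$ and $h_t$. These partitions are nested. The level-$T$ cells, called leaves, are table cells, with zero counts and means if they lie outside the unit cube. The *roots* are the level-0 cells with $V\subset[-Kh_0,Kh_0)^d$.

For a leaf and for a level-$(t-1)$ cell, respectively, put

$$Z_B=(1+\lambda)^{O_B}e^{-\lambda\hat m_B},\qquad Z_B=\prod_{B'\text{ child of }B}(1-p_t+p_tZ_{B'}). \tag{2}$$

Let $\hat\ell(j,g)=\sum_{\text{roots}}\log Z_B$. We reject independence if

$$\max_j\max_{g\in\mathcal G_j}R^{-d}\hat\ell(j,g)\ge C_1+2.$$

The constants $K,C_1$ and the finite families of shears $\mathcal G_j$ come from *SI Appendix*, Lemma 2.

## Discussion

Whenever $2\le P\le Q$, the detectable fraction of an exact Lipschitz relationship is of smaller order than $n^{-1/2}$. In the cases where our bounds match, knowing the background would not improve that order.

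Several questions remain. Theorem 1*d* leaves a gap, and no sharp constants are obtained. The tests use $\kappa$ and $\sigma$, and the search over shears is exhaustive. Our least favorable predictors are uniform on a large subset of the cube, so we do not claim optimality when their density must also be bounded below. We have not determined whether JMI itself attains these boundaries.

## Materials and Methods

Besides the Poincaré and Bernstein inequalities and Kirszbraun's extension theorem, we use four standard facts.

**F1** (maximal inequality). If $e_i\ge0$ for $i\in\mathbb Z$, at most $3u^{-1}\sum e_i$ integers $j$ satisfy $\sum_{|i-j|\le t}e_i>(2t+1)u$ for some integer $t\ge0$.

**F2** (17). On the $P$-dimensional torus, the mean-zero functions with $\|\nabla^2g\|_2\le1$ have an $L^2$ net of mesh $u\le1$ and size at most $\exp(Cu^{-P/2})$.

**F3** (Harris and Poisson Poincaré inequalities; ref. 18). Square-integrable nondecreasing functions of independent variables are nonnegatively correlated. If the $O_B$ are independent Poisson variables and adding one to any of them changes $\ell$ by at most $\lambda$, then $\operatorname{Var}\ell\le\lambda^2\sum EO_B$.

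**F4** (Lipschitz truncation; ref. 19). Suppose $W$ is $C^1$ on the unit cube and $\int(|W|+|\nabla W|)\le M$. For $0<\tau<1$, there is a set of volume at least $1-\tau$ on which the supremum norm and Lipschitz constant of $W$ are at most $CM/\tau$. It can be taken to be a sublevel set of the maximal function of $|W|+|\nabla W|$.

# SI Appendix

All statements are for sufficiently large $n$. Sections B and C prove the detection statements, and section D proves the impossibility statements.

## A. A Flat Scale

Extend $f$ evenly in each coordinate, with period 2, and let $\|\cdot\|$ be the $L^2$ norm over a period. Let $f_R$ be the part of its Fourier series with frequencies $\omega\in\mathbb Z^P$, $|\omega|\le R$.

**Lemma 1.** *Among any $T$ consecutive positive integers there is a $j$ such that, with $R=4^j$ and $a=T^{-1/2}$, for all integers $t\ge0$,*

$$\|\nabla^2f_R\|\le CaR,\qquad \|\nabla(f_{4^tR}-f_R)\|\le Ca\sqrt{t+1},\qquad \|f-f_{4^tR}\|\le\frac{Ca\sqrt{t+1}}{4^tR}.$$

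*Proof.* Let $e_i=\sum_{4^{i-1}<|\omega|\le4^i}|\omega|^2|\hat f(\omega)|^2$. The Lipschitz condition gives $\sum e_i\le C$. By F1, one of the $T$ integers satisfies $\sum_{|i-j|\le t}e_i\le Ca^2(t+1)$ for all $t$. In particular, $e_i\le Ca^2(1+|i-j|)$. Up to constants, the three squared norms are at most

$$\sum_{i\le j}16^ie_i,\qquad\sum_{j<i\le j+t}e_i,\qquad\sum_{i>j+t}16^{-i}e_i,$$

and the bounds follow. ∎

## B. Detection When $P=Q=d$

Put $D=4^d$. The definitions give $N\le1/\sigma$, $N^d\le n^{1/5}$, $\lambda\le1$, and $\Omega\ge1$. Moreover,

$$Dp_t=w_{t-1}/w_t,\qquad 1/D\le p_t\le1/2,\qquad \pi_t:=p_1\cdots p_t=D^{-t}/w_t.$$

A level-$(t-1)$ cell has $D/p_t\le D^2$ children.

**Lemma 2.** *There are a constant $C_1$, a constant integer $K$, and families $\mathcal G_j$ of at most $\exp(C_1R^d)$ shears with the following property. Put $M=(2K+1)^dR^d$. For every signal $S$, there are $j$ and $g\in\mathcal G_j$ such that the roots have $S$-mass at least $15/16$ and, for each $1\le t\le T$, some collection of at most $MD^t$ level-$t$ cells has $S$-mass at least $15/16$.*

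*Proof.* Let $a=T^{-1/2}$, so $h_t\asymp a\sqrt{t+1}/(4^tR)$. Consider the trigonometric polynomials with frequencies $|\omega|\le R$, mean in $[0,1]^d$, and $\|\nabla^2g_0\|\le CaR$. By F2, this set contains an $a/R$-net of size at most $\exp(C_1R^d)$. Average each member of the net over the cubes of side $1/N$ and round to $\mathbb Z^d/N$. This defines $\mathcal G_j$.

Take $j$ from Lemma 1, choose $g_0$ in the net within $a/R$ of $f_R$, and let $g$ be its discretization. The frequency restriction gives $\|\nabla(f_R-g_0)\|\le Ca$. Thus $\|\nabla g_0\|\le C$, and $g$ is within $C/N=Ch_T$ of $g_0$ in $L^2([0,1]^d)$.

For $t\ge1$, let $r_t$ be the average of $f_{4^tR}-g_0$ over cubes of side $4^{-t}/R$, and put $r_0=0$. Lemma 1 and Poincaré's inequality give

$$\int_{[0,1]^d}|f-g-r_t|^2\le Ch_t^2\qquad(0\le t\le T).$$

Since $\sigma\le h_t$ and the predictor density is bounded, $E_S|\mathbf Y-g(\mathbf X)-r_t(\mathbf X)|^2\le Ch_t^2$. For large $K$, the region $|y-g(x)-r_t(x)|<Kh_t$ therefore has mass at least $15/16$. It meets at most $MD^t$ level-$t$ cells, and for $t=0$ it lies in the roots. ∎

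We may treat the Poisson sample as always available, at a cost $o(1)$ in probability. Then $O_B=O_B^0+O_B^1$, where all the background and signal counts are independent Poisson variables, with means

$$m_B=\nu(1-\varepsilon)F_X(I)F_Y(V)\quad\text{and}\quad\nu\varepsilon S(B).$$

From now on, $Z_B$ and $\ell$ are computed from Eq. 2 with $m_B$ in place of $\hat m_B$. Write $Z_B^0$ for the version using only background counts, so $EZ_B^0=1$. Define

$$\Gamma=\lambda\nu\varepsilon\pi_T\Omega=\frac{R^d\varepsilon}{2\kappa}\sqrt{\frac{\nu\Omega}{w_T}}\asymp M\varepsilon\sqrt{nG_d(J)}. \tag{S1}$$

**Lemma 3.** *For the pair $(j,g)$ of Lemma 2, if $\Gamma/M$ exceeds a sufficiently large constant, then $E\ell\ge c\Gamma$.*

*Proof. Step 1: background fluctuations.* Let $v_t$ be the maximum of $\log E(Z_B^0)^2$ at level $t$. Then $v_T\le\lambda^2\max m_B\le w_T/(4\Omega)$. Independence of the children gives

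$$v_{t-1}\le Dp_t(e^{v_t}-1)\le(w_{t-1}/w_t)v_te^{v_t}.$$

Downward induction, using $e^{1/2}<2$, yields $v_t\le w_t/(2\Omega)$. Hence $\operatorname{Var}Z_B^0\le2v_t$ and $\prod_{t=1}^T(1-v_t)\ge1/2$.

*Step 2: a recursion for the gain.* Put $\Delta_B=\log(Z_B/Z_B^0)\ge0$ and $\alpha_B=E\Delta_B$. At a leaf, $\Delta_B=O_B^1\log(1+\lambda)$. At level $t-1$,

$$\Delta_B=\sum_{B'}\log(1-u_{B'}+u_{B'}e^{\Delta_{B'}}),\qquad u_{B'}=\frac{p_tZ_{B'}^0}{1-p_t+p_tZ_{B'}^0}.$$

By induction, $u_B$ and $\Delta_B$ are nondecreasing in all the counts.

Let $\varphi(x)=\frac43\log\{(1+3e^x)/4\}$. This function is increasing and convex, and $\varphi(x)\ge x\{1+c\min(x,1)\}$ for $x\ge0$. Concavity and monotonicity in $u$ give

$$\log(1-u+ue^x)\ge\min(u,3/4)\,\varphi(x).$$

For $p\le1/2$ and $z\ge0$, we also have

$$\min\Big\{\frac{pz}{1-p+pz},\frac34\Big\}\ge p\Big\{1+(1-p)(z-1)-\frac{(z-1)^2}{2}\Big\}.$$

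Indeed, the expression in the right braces is at most $3/2$, while $z/(1-p+pz)\ge1+(1-p)(z-1)-p(z-1)^2$. Thus $E\min(u_{B'},3/4)\ge p_t(1-v_t)$. The Harris and Jensen inequalities now give

$$\alpha_B\ge p_t(1-v_t)\sum_{B'}\alpha_{B'}\{1+c\min(\alpha_{B'},1)\}. \tag{S2}$$

*Step 3: pruning.* Start with $S$ restricted to the roots. Call a level-$t$ cell *light* if its current mass is less than $1/(16MD^t)$, and *heavy* otherwise. Give level $t\ge1$ the weight $w_t$. Repeatedly delete any leaf that lies in light cells at levels of total weight at least $\Omega/2$.

Fix a level $t$. Each covering cell from Lemma 2 loses less than $1/(16MD^t)$ after becoming light, and all other cells have total mass at most $1/16$. The mass deleted from light cells at this level is therefore at most $1/8$. Summing with weights $w_t$ shows that the total deleted mass is at most $1/4$.

The remaining measure $q$ has mass at least $1/2$. Every leaf carrying $q$-mass lies in heavy cells at levels of total weight at least $\Omega/2$.

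*Step 4: growth along a path.* For a level-$t$ cell with $q(B)>0$, put

$$\beta_B=\frac{\alpha_B}{q(B)}\prod_{s=1}^tp_s(1-v_s).$$

At a leaf, $\beta_B\ge\lambda\nu\varepsilon\pi_T/4=\Gamma/(4\Omega)$. At a heavy cell, $\alpha_B\ge\beta_Bw_t/(16M)$.

By Eq. S2, $\beta_B$ is at least a weighted average of $\beta_{B'}\{1+c\min(\alpha_{B'},1)\}$ over the children of positive $q$-mass. From any root of positive $q$-mass, follow a minimizing child at each step. The resulting values satisfy $\beta_0\ge\dots\ge\beta_T$.

Let $b=\max(\beta_0,16M)$. At a heavy level of this path, $\min(\alpha_B,1)\ge\beta_tw_t/b$, and so

$$1/\beta_{t-1}\le1/\beta_t-cw_t/b.$$

Summation gives $c\Omega/b\le1/\beta_T\le4\Omega/\Gamma$, that is, $b\ge c\Gamma$. For large $\Gamma/M$, this forces $\beta_0\ge c\Gamma$. Hence $\sum_{\text{roots}}\alpha_B\ge c\Gamma$. Finally, each of the at most $M$ roots has $\log Z_B^0\ge-D^2\log2$. ∎

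*Completion of the proof.* There are at most $MD^{2T}$ leaves below the roots, and $M\ge D^{10T}$. Changing the logarithm of one leaf value by $z$ changes $\ell$ by at most $|z|$. By F3, whenever $\Gamma\ge M$,

$$\frac{\operatorname{Var}\ell}{\Gamma^2}\le\frac{MD^{2T}+\lambda^2\nu\varepsilon}{\Gamma^2}\le\frac{D^{2T}}M+\frac{D^{2T}}{\nu\varepsilon}\to0. \tag{S3}$$

Here we used $D^{2T}\le n^{1/5}$ and $\nu\varepsilon\ge n^{1/2-o(1)}$.

By Bernstein's inequality, each marginal frequency is within $N^{-d/4}n^{-1/2}$ of its expectation, except with probability $2\exp(-cN^{d/2})$. With probability tending to one, this holds for all bins and all $j$. The bounds on the marginal densities then give

$$\lambda|\hat m_B-m_B|\le CN^{-d/4}(1+\sqrt n\,\varepsilon).$$

Since $N^{d/4}\ge D^{11T/4}$, it follows that, uniformly in $j$ and $g$,

$$|\hat\ell-\ell|\le CD^{-3T/4}(M+\Gamma). \tag{S4}$$

Under the null hypothesis, $Ee^\ell=1$ and $\Gamma=0$. Markov's inequality, a union bound, and Eq. S4 bound the type I error by $\sum_j\exp(-4^{jd})+o(1)\to0$.

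If $\varepsilon\ge C\{nG_d(J)\}^{-1/2}$ with $C$ large, then Lemma 3 and Eqs. S1, S3, and S4 show that the pair from Lemma 2 causes rejection with probability tending to one, uniformly. This proves detection in Theorems 1*b* and 2. ∎

## C. Detection When $P\ne Q$

**The Case $P>Q$.** Use a table with a fixed number $N$ of bins per axis. The union $U$ of the cells meeting the graph has volume at most $CN^{-Q}$. If $\pi$ is the mixture in Eq. 1, expansion of its margins gives

$$\pi(U)-(\pi_X\otimes\pi_Y)(U)\ge\varepsilon\{1-2\kappa^2\operatorname{vol}(U)\}\ge\varepsilon/2$$

for large enough $N$. The sum over cells of $|\pi-\pi_X\otimes\pi_Y|$ is estimated by its empirical version with error uniformly $O_P(n^{-1/2})$. Rejecting when that version exceeds $\varepsilon_n/4$ proves detection in Theorem 1*a*.

**The Case $2\le P<Q$.** Let $J=\log n$ and

$$\varepsilon_n=C_*\{n(J/\log J)^{P/2}\}^{-Q/(P+Q)},\qquad k=n\varepsilon_n.$$

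Let $m$ be a power of two in $[\log J,2\log J)$. Consider the scales $\delta=4^{-j}$ satisfying $k^{-1/(2m)}\le k\delta^P\le1$. Their number is $T\asymp J/\log J$. Put $a=T^{-1/2}$.

*Ribbons.* Partition the $\delta$-cubes of $[0,1]^P$ into rows $I_1,\dots,I_m$ along the first axis. A *ribbon* over a row is a region

$$\bigcup_{i=1}^m\{(x,y):x\in I_i,\ |y-A_i(x)|\le C_2a\delta\}.$$

Here $A_i$ is affine, with slope entries in $a\mathbb Z$ and value at the center of $I_i$ in $a\delta\mathbb Z^Q$. We require these coefficients to be bounded by $C_2$, and

$$\sum_{i<m}\sup_{I_{i+1}}|A_{i+1}-A_i|\le C_2ma\delta. \tag{S5}$$

There are at most $C(a\delta)^{-Q}a^{-PQ}$ choices of $A_1$. Given $A_i$ and an integer $z_i\ge1$, at most $(Cz_i)^{Q(P+1)}$ choices of $A_{i+1}$ are within $z_ia\delta$ of it on $I_{i+1}$. There are at most $C^m$ sequences with $\sum z_i\le(C_2+1)m$, and each has $\prod z_i\le C^m$. The number of ribbons at scale $\delta$ is thus at most

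$$C^m\delta^{-P-Q}a^{-Q(P+1)}. \tag{S6}$$

We reject if, at some scale, a ribbon contains $m+1$ observations of which two are within $(1+\kappa)\sqrt P\,\delta'$ of each other. The dyadic number $\delta'\le\delta$ is specified in Eq. S7.

*Power.* Choose $\delta=1/R$ by Lemma 1. Let $A_I$ be the least-squares affine fit to $f$ on the tripled cube $3I$, rounded to the above lattice. Its coefficients are bounded. Lemma 1 and the second-order Poincaré inequality give

$$\sum_I\int_{3I}|f-A_I|^2\le C(a\delta)^2.$$

For adjacent cubes, $\sup_{I'}|A_{I'}-A_I|$ is at most $C$ times the sum of their root-mean-square fitting errors. By Markov's inequality, for large $C_2$, the rows violating Eq. S5 have $S$-mass at most $1/4$. So do the points with $|f-A_I|>C_2a\delta$.

The ribbons over the remaining rows thus carry mass at least $1/2$. Each has mass at most $\kappa m\delta^P$, so at least $c\delta^{-P}/m$ of them have mass at least $m\delta^P/4$.

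Adding observations cannot undo rejection. Under any $\varepsilon\ge\varepsilon_n$, a coupling that fails with probability $o(1)$ embeds in the data two independent Poisson samples of intensity $kS/4$.

In each of the ribbons just found, the first sample supplies $m-1$ points with probability at least $(ck\delta^P)^{m-1}$. For the second sample, divide the ribbon according to $\delta'$-cubes in $x$. The Poisson means of the pieces are at most $\kappa$. By Cauchy–Schwarz, their squares sum to at least $ck^2\delta^P\delta'^P$. Since $k^2\delta^P\delta'^P\le1$, some piece contains two points with probability at least $ck^2\delta^P\delta'^P$. These points are as close as required.

Different rows are independent. Their success probabilities sum to at least $c_1^mk^{m+1}(\delta^{m-1}\delta')^P$, where $c_1$ does not depend on $\delta'$. At each scale, choose $\delta'$ so that

$$(2/c_1)^m\le k^{m+1}(\delta^{m-1}\delta')^P\le2^P(2/c_1)^m. \tag{S7}$$

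This is possible with $\delta'\le\delta$, because at $\delta'=\delta$ the middle expression is at least $\sqrt k$. The power is then at least $1-\exp(-2^m)-o(1)$.

*Type I error.* A ribbon has volume at most $Cm\delta^P(a\delta)^Q$. Under the null hypothesis, it causes rejection with probability at most

$$\frac{\{Cnm\delta^P(a\delta)^Q\}^m}{(m-1)!}\,Cn\delta'^{P+Q}.$$

Multiply by Eq. S6, apply Eq. S7, and sum over scales. The result is at most

$$TC^ma^{-Q(P+2)}\left(\frac{na^Q}{k^{(P+Q)/P}}\right)^{m+1}.$$

Since $m\ge\log J$, we have $Ta^{-Q(P+2)}\le C^m$. The ratio in parentheses is at most $CC_*^{-(P+Q)/P}$. The bound tends to zero for large $C_*$, proving detection in Theorem 1 *c* and *d*. ∎

## D. Impossibility of Detection

Take the uniform background and write $k=n\varepsilon$.

**A Random Signal.** Put $\gamma=1/(32Q)$. For $H\ge1$ and $u_0\ge0$, chosen below, define

$$\Phi(u)=H^{-1}\exp(-\gamma|u-u_0|/H).$$

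Let $W:\mathbb R^P\to\mathbb R^Q$ have independent coordinates. Each is a standard normal constant plus an independent centered stationary Gaussian field with spectral density

$$(1+|\omega|)^{-P-2}\,\Phi(\log(1+|\omega|)).$$

This density has a finite moment of order greater than two, so $W$ has a $C^1$ version. Since $\int\Phi\le2/\gamma$, we have $E|W|^2+E|\nabla W|^2\le C$, uniformly in $H$ and $u_0$.

Condition on $\int_{[0,1]^P}(|W|+|\nabla W|)\le C$, an event of probability at least $1/2$. Fix a small $\tau>0$. By F4, there are a constant $\zeta>0$ and a set $E_W$ of volume at least $1-\tau$ on which $\zeta W$ is bounded by $\tau$ and is $\tau$-Lipschitz. Let $S$ be the law of

$$\mathbf X\sim\text{Uniform}(E_W),\qquad \mathbf Y=2\tau\mathbf 1+(1-4\tau)\Pi\mathbf X+\zeta W(\mathbf X)+\sigma\xi.$$

Here $\Pi$ keeps the first $\min(P,Q)$ coordinates and pads with zeros, and $\xi$ is as in Theorem 2.

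For $\sigma\le\tau$, the response lies in the unit cube. By Kirszbraun's theorem and projection onto the cube, its noiseless part extends to a 1-Lipschitz map $f$. If $P\ge Q$, fix the last $P-Q$ coordinates. On $E_W$, the resulting map multiplies distances by at least $1-5\tau$, so $\mathbf Y$ has density at most $(1-\tau)^{-1}(1-5\tau)^{-Q}$. Thus $S$ is a signal for small $\tau$.

For $x=(x_1,\dots,x_m)$, put

$$\Sigma_x=\zeta^2\big(\operatorname{Cov}(W_1(x_i),W_1(x_j))\big)_{i,j}+\sigma^2I_m,\qquad U(x)=\varepsilon^m(\det\Sigma_x)^{-Q/2},$$

using the unconditioned covariance. Let $g_m$ be the density of $E[S^{\otimes m}]$. Removing the conditioning on $W$, the predictors, and the noise costs at most a factor $C^m$ and leaves Gaussian responses. Therefore

$$g_m(x,y)\le C^m(\det\Sigma_x)^{-Q/2},\qquad \int g_m(x,y)\,dy\le\kappa^m. \tag{S8}$$

**Lemma 4.** *Let $0<\theta\le1$. Let $\mathcal H$ be a family of finite sets, closed under taking subsets, that contains the set of signal predictors with probability tending to one. There is a constant $C_0$ such that $\mathcal R_n(\varepsilon)\to1$ if*

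$$\Xi:=\sum_{m\ge1}\frac{(C_0k)^m}{m!}\int_{\{x_1,\dots,x_m\}\in\mathcal H}U(x)^\theta\,dx\to0.$$

*Proof.* Let $\mathcal H'$ consist of the members of $\mathcal H$ all of whose nonempty subsets have $U\le1$. Since $\mathbf 1_{\{U>1\}}\le U^\theta$, the signal predictors fall in $\mathcal H\setminus\mathcal H'$ with probability at most $\Xi$.

For data $z_i=(x_i,y_i)$, the likelihood ratio averaged over $S$ is

$$\Lambda=\sum_{A\subset\{1,\dots,n\}}\varepsilon^{|A|}(1-\varepsilon)^{n-|A|}g_{|A|}(z_A).$$

Form $\tilde\Lambda\le\Lambda$ by inserting the indicator of $x_A\in\mathcal H'$ in each term. Then $E_0\tilde\Lambda\to1$.

In the term of $E_0\tilde\Lambda^2$ indexed by $A,A'$, keep only the restriction $x_{A\cap A'}\in\mathcal H'$ and integrate out all other observations. The pairs with $|A\cap A'|=m$ have total weight at most $(n\varepsilon^2)^m/m!$. By Eq. S8 and $U\le U^\theta$ on $\mathcal H'$,

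$$E_0\tilde\Lambda^2\le1+\sum_{m\ge1}\frac{(n\varepsilon^2)^m}{m!}\int_{\mathcal H'}g_m^2\le1+\Xi.$$

Hence $E_0|\tilde\Lambda-1|\to0$. Also $E_0(\Lambda-\tilde\Lambda)\to0$, so the averaged alternative approaches the null law in total variation. ∎

**Conditional Variances.** Keep $x_1$ first, and order the other points by always taking the one farthest from its predecessors. Ties have measure zero. For $i\ge2$, let $x_{p(i)}$ be the nearest predecessor of $x_i$, at distance $\delta_i$. With $\delta_1=\sqrt P$, the sequence $\delta_i$ is nonincreasing.

For $i\ge3$, let $x_{q(i)}$ be the nearest neighbor of $x_{p(i)}$ among the first $i-1$ points, at distance $\rho_i$. Put $l(i)=\max\{p(i),q(i)\}$. Set $\rho_2=\sqrt P$ and $l(2)=1$. Then $\rho_i\ge\delta_{l(i)}\ge\delta_i$. Define

$$L_i=\min\{1+\log(\rho_i/\delta_i),H\}.$$

**Lemma 5.** *In this ordering,*
$$\det\Sigma_x\ge c^m\prod_{i=2}^m\{\sigma^2+\delta_i^2\,\Phi(-\log\delta_i)\,L_i\}.$$

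*Proof.* A covariance determinant is a product of successive conditional variances, and the first is at least $\zeta^2$. It suffices to bound the variance $V_i$ of $W_1(x_i)$ given its values at the predecessors. If a smooth compactly supported function $\phi$ vanishes at those predecessors, Fourier inversion and Cauchy–Schwarz give

$$\phi(x_i)^2\le CV_i\int\frac{(1+|\omega|)^{P+2}|\hat\phi(\omega)|^2}{\Phi(\log(1+|\omega|))}\,d\omega. \tag{S9}$$

Translate $x_{p(i)}$ to zero, and put $r_s=2^s\delta_i$. Suppose first that $\rho_i\ge2\delta_i$, and let $L=\lfloor\min\{\log_2(\rho_i/\delta_i),H\}\rfloor$. Let $\psi(x)$ be $x\cdot x_i/\delta_i$ times a fixed smooth cutoff that equals one on $|x|\le1$ and vanishes on $|x|\ge2$. Take

$$\phi(x)=\sum_{s=0}^{L-1}r_s\psi(x/r_s).$$

If $\rho_i<2\delta_i$, take $L=1$ and $\phi(x)=\delta_i\psi((x-x_i)/\delta_i)$, with $\psi$ now a fixed bump in the open unit ball satisfying $\psi(0)=1$.

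In both cases, $\phi$ vanishes at the predecessors, $\phi(x_i)=L\delta_i$, and $L\asymp L_i$. Summing geometric series gives

$$|\hat\phi(\omega)|\le\sum_{s<L}r_s^{P+1}|\hat\psi(r_s\omega)|\le C(1+|\omega|)^{-P-1}.$$

Use each bound for one factor of $|\hat\phi|^2$ in Eq. S9. Since $\log\Phi$ is 1-Lipschitz, the integral is at most

$$C\sum_{s<L}\frac{1}{\Phi(-\log r_s)}\int\max\{1,r_s^2(1+|\omega|)^2\}\,r_s^P|\hat\psi(r_s\omega)|\,d\omega\le\frac{CL}{\Phi(-\log\delta_i)}.$$

The last step uses $r_s\le\sqrt P$ and $L\le H$. Thus $V_i\ge cL\delta_i^2\Phi(-\log\delta_i)$. ∎

**Lemma 6.** *For $\mathcal K\ge0$, put $\|\mathcal K\|=\sup_{s\le\sqrt P}\int_{|u|\le s}\mathcal K(s,|u|)\,du$, with $u\in\mathbb R^P$. If*
$$U(x)^\theta\le(Cb)^m\prod_{i=2}^m\mathcal K(\delta_{l(i)},\delta_i)$$
*on $\mathcal H$, then $\Xi\le\sum_{m\ge1}(Ckb)^m\|\mathcal K\|^{m-1}$.*

*Proof.* By symmetry of $U$, it suffices to bound the integral of the product over configurations in the above order by $C^m\|\mathcal K\|^{m-1}$.

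Given $l(i)=l$ and $x_1,\dots,x_l$, the index $p(i)$ is either $l$ or an index whose nearest neighbor among these points is $x_l$. Points of the latter kind make angles of at least $60^\circ$ at $x_l$, so there are at most $3^P$ of them. Specifying $p(i)$ by its position in this list, for every $i$, requires at most $(3^P+1)^m$ choices.

Fix these choices and the map $l$. Successive substitution of $u_i=x_i-x_{p(i)}$ preserves measure. With the convention $|u_1|=\sqrt P$, it remains to bound

$$\sum_{l:\ l(i)<i}\ \int_{|u_1|\ge|u_2|\ge\dots\ge|u_m|}\prod_{i=2}^m\mathcal K(|u_{l(i)}|,|u_i|)\,du_2\cdots du_m.$$

Relabel $2,\dots,m$ in all $(m-1)!$ ways. Every labeled tree rooted at 1, with distinct lengths decreasing away from the root, then arises exactly once. There are $m^{m-2}$ such trees. Integrating each from its leaves bounds the display by

$$\frac{m^{m-2}}{(m-1)!}\|\mathcal K\|^{m-1}\le e^m\|\mathcal K\|^{m-1}.\qquad∎$$

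We now apply Lemmas 4–6 with three choices of parameters.

**Theorem 1*a*.** Take $H=1$, $u_0=0$, $\theta=1$, and all finite sets for $\mathcal H$. Lemma 6 applies with $b=\varepsilon$ and $\mathcal K(s,\delta)=\delta^{-Q(1+\gamma/2)}$. Since $P>Q$, we have $\|\mathcal K\|\le C$. Thus $\Xi\to0$ when $n\varepsilon^2\to0$.

**Theorem 1 *b* and *d* and Theorem 2.** Take $H=J=\log\min(n,1/\sigma)$, $u_0=0$, and $\theta=P/Q$. If $\sigma<1/n$, let $\mathcal H$ require all distances to be at least $1/n$. This fails with probability at most $Ck^2n^{-P}\to0$. If $\sigma\ge1/n$, impose no restriction.

Lemma 6 applies with $b=\varepsilon^{P/Q}$ and

$$\mathcal K(s,\delta)=J^{P/2}\delta^{-P}\{1+\log(s/\delta)\}^{-P/2}\qquad(\delta\ge e^{-J}).$$

For smaller $\delta$, take $\mathcal K=0$ if $\sigma<1/n$ and $\mathcal K=\sigma^{-P}$ otherwise. Then

$$\|\mathcal K\|\le C+CJ^{P/2}\int_0^{J+C}(1+t)^{-P/2}dt\le CG_P(J).$$

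If $kb=n\varepsilon^{(P+Q)/Q}=c/G_P(J)$ with $c$ small, then $\Xi\le C/G_P(J)\to0$.

**Theorem 1*c*.** Put

$$J=\log n,\quad H=\frac J{\log J},\quad r=\varepsilon^{1/Q},\quad u_0=-\log r,\quad \eta=\frac1{32H},\quad\theta=\frac{P+\eta}Q\le1.$$

Choose $\varepsilon$ so that $kr^P=cH^{-P/2}$, and let $r_1=re^{-H/2}$. Define $\mathcal H$ by two requirements:

(i) All distances are at least $1/n$.

(ii) Every ordered subset of $s+1$ points with diameter at most $r_1$ satisfies $\sum_{j=1}^s\log(r/d_j)\le2J$, where $d_j$ is the distance from its $(j+1)$st point to the preceding ones.

Requirement (i) holds with probability tending to one, as before. Each summand in (ii) is at least $H/2$, so a shortest violation has $s\le4\log J+1$. Applying Markov's inequality to $\prod(r/d_j)$ bounds the probability of a violation by

$$Cke^{-2J}\sum_{s\le4\log J+1}s!\,(Ckr\,r_1^{P-1})^s\to0.$$

Write $t_i=\max\{\log(r/\delta_i),0\}$, and call $i$ *special* if $L_i\ge\sqrt J$. We claim that on $\mathcal H$,

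$$\sum_{i=2}^mt_i\le mH+2J\,\#\{\text{special indices}\}. \tag{S10}$$

Suppose $t_i>H$. By (ii), the ball of radius $r_1/4$ around $x_i$ contains at most $4\log J+1$ points. Since $H/\log J\gg\sqrt J$, it contains an empty annulus

$$u<|x-x_i|\le3e^{\sqrt J}u,\qquad u\ge re^{-H}.$$

The inner ball contains $x_i$ and $x_{p(i)}$. Let $i'$ be the second smallest index in that ball. Then $p(i')$ is the smallest, $\delta_{i'}\le2u$, and $\rho_{i'}\ge2e^{\sqrt J}u$. Thus $i'$ is special.

Every point with $t_i>H$ is therefore within $r_1/4$ of a special point. The points assigned in this way to one special point, together with their nearest predecessors, form a set of diameter at most $r_1$. Applying (ii) to this set, in index order, bounds the sum of their $t_i$ by $2J$. This proves Eq. S10.

Since $\eta=\gamma Q/H$ and $H^\eta\le C$, we have

$$\Phi(-\log\delta)^{-(P+\eta)/2}\le CH^{P/2}e^{\eta|\log(\delta/r)|}.$$

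Lemma 5 and $\varepsilon^\theta=r^{P+\eta}$ now give

$$U^\theta\le(Cr^P)^m\prod_{i=2}^mH^{P/2}\delta_i^{-P}e^{2\eta t_i}L_i^{-P/2}.$$

By Eq. S10,

$$\prod_i e^{2\eta t_i}\le C^mJ^{\#\{\text{special indices}\}/8}\le C^m\prod_iL_i^{1/4}.$$

Because $P\ge3$, Lemma 6 applies with $b=r^P$ and

$$\mathcal K(s,\delta)=H^{P/2}\delta^{-P}\min\{1+\log(s/\delta),H\}^{-5/4}\,\mathbf 1_{\{\delta\ge1/n\}}.$$

Here $\|\mathcal K\|\le CH^{P/2}(1+JH^{-5/4})\le CH^{P/2}$. For small $c$, it follows that $\Xi\le CH^{-P/2}\to0$. The equation $kr^P=cH^{-P/2}$ makes $\varepsilon$ a constant multiple of the boundary in Theorem 1*c*. This completes the proofs of Theorems 1 and 2. ∎
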